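\documentclass[journal, onecolumn, 11pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\av}[1]{\langle #1 \rangle}

\begin{document}

\title{\huge{A Logarithmic Obstruction to Tightening the Bounds for
Conditionally Symmetric Martingales with Bounded Jumps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For discrete-time, real-valued, conditionally symmetric martingales with jumps
bounded by~1, Sason (2013) gave a bound $e^{-I(z,r)}$ on the probability of
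rising by $z$ within predictable quadratic variation $r$. This letter shows how
far that bound can be improved. For all $z\geq1$ and $r>0$, the supremum of the
probability lies between the values of $\operatorname{erfc}\sqrt{I(z,\cdot)}$ at
the two points $r+\kappa\ln\bigl(1+\frac{r^2}{r+z^2}\bigr)\pm K$, where $K$ is an
absolute constant and $\kappa=(3/e)^{3/2}/\sqrt{8\pi}$. The lower bound comes
from a martingale that switches the kurtosis of its jumps along a parabola.
It follows that the largest excess over the Brownian reflection formula, at
these levels, is $\frac{3\sqrt3}{4\pi e^2}\frac{\ln r}{r}+O(\frac1r)$ as
$r\to\infty$, whereas for independent jumps it is at most $O(\frac1r)$. A
corresponding result is proved for a fixed number of jumps with bounded
conditional variances.
\end{abstract}

\section{Introduction and Main Results}

Exponential tail bounds for discrete-time martingales go back to Hoeffding
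(1963), Azuma (1967) and Freedman (1975). Sason (2013) showed that the
variance-dependent exponents become larger for the following class.

\begin{definition}
A real-valued martingale $\{X_k,\mathcal F_k\}_{k\geq0}$ with jumps
$\xi_k\triangleq X_k-X_{k-1}$ is {\em conditionally symmetric} if $\xi_k$ and
$-\xi_k$ have the same conditional law given $\mathcal F_{k-1}$, for every
$k\geq 1$. We denote by $\cM$ the class of such martingales with $X_0=0$ and
$|\xi_k|\leq1$ a.s., and write
$v_k\triangleq\E[\xi_k^2\,|\,\mathcal F_{k-1}]$ and
$Q_n\triangleq v_1+\dots+v_n$.
\end{definition}

The purpose of this letter is to locate the best possible one-sided bounds for
$\cM$, with an error that amounts to a bounded change of the variance.
Fan, Grama and Liu (2015, Corollary~2.5) extended Sason's inequalities and
observed that the exponential Markov inequality can give nothing better.
Comparison methods go beyond that inequality and recover the missing factor of
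Talagrand (1995), at the price of a multiplicative constant; see Bentkus (2004)
and, for conditionally symmetric martingales, Pinelis (2007). When only the
number of jumps is restricted, and not their variances, the extremal problem
was solved exactly by Dzindzalieta (2006). We show that a restriction on the
variances brings in a logarithmic term, which is invisible at the precision of
a constant factor, and we compute its coefficient.

Three ideas are taken from earlier work. Inserting the square root of twice the
Chernoff exponent into the normal tail is familiar from the binomial
inequalities of Alfers and Dinges (1984) and Zubkov and Serov (2013).
Bolthausen (1982) showed that the rate $n^{-1/2}\ln n$ in the martingale central
limit theorem is attained by letting the skewness of the jumps depend on the
position; our example is an analogue for the fourth moment. Self-similar test
functions for controlled martingales were used by Armstrong and Zeitouni (2016).

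\subsection{Main Results}

For $z,r>0$ and $\gamma\in(0,1]$, consider the extremal probabilities
\begin{align}
P_0(z,r)&\triangleq\sup\bigl\{\pr(X_n\geq z,\ Q_n\leq r\text{ for some }n):
\ X\in\cM\bigr\},\\
P_\gamma(z,r)&\triangleq\sup\bigl\{\pr(X_n\geq z\text{ for some }n\leq r/\gamma):
\ X\in\cM,\ v_k\leq\gamma\text{ a.s. for all }k\bigr\}.
\end{align}
Jumps bounded by $d$ are covered by dividing $z$ by $d$ and all variances by
$d^2$. Let $\varphi$ and $\tail$ be the standard normal density and tail, and set
\[
\psi_0(\lambda)\triangleq\cosh\lambda-1,\qquad
\psi_\gamma(\lambda)\triangleq\tfrac1\gamma\ln\bigl(1+\gamma[\cosh\lambda-1]\bigr).
\]
For $\gamma\in[0,1]$ define
\begin{equation}
I_\gamma(z,r)\triangleq\sup_{\lambda}\{\lambda z-r\psi_\gamma(\lambda)\},\qquad
W_\gamma(z,r)\triangleq2\,\tail\Bigl(\sqrt{2I_\gamma(z,r)}\Bigr),\qquad
\ell(z,r)\triangleq\ln\Bigl(1+\frac{r^2}{r+z^2}\Bigr),
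\end{equation}
with $W_\gamma(z,r)\triangleq0$ if $r\leq0$ or $I_\gamma(z,r)=\infty$. In
particular, $I_0(z,r)=z\sinh^{-1}(z/r)-\sqrt{r^2+z^2}+r$.

\begin{theorem}\label{thm:free}
Let
\[
\kappa_0\triangleq\frac{3\sqrt3}{2}\,\varphi(\sqrt3)
=\frac{(3/e)^{3/2}}{\sqrt{8\pi}}=0.2312\ldots
\]
There is an absolute constant $K$ such that, for every $z\geq1$ and $r>0$,
\begin{equation}
W_0\bigl(z,\,r+\kappa_0\,\ell(z,r)-K\bigr)\ \leq\ P_0(z,r)\ \leq\
W_0\bigl(z,\,r+\kappa_0\,\ell(z,r)+K\bigr).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:fixed}
Let $\gamma\in(0,1]$ and $\kappa_\gamma\triangleq\frac{1-\gamma}{3}\,\kappa_0$.
There is a constant $K$, depending only on $\gamma$, such that for every
$z\geq1$ and $r>0$,
\begin{equation}
W_\gamma\bigl(z,\,r+\kappa_\gamma\,\ell(z,r)-K\bigr)\ \leq\ P_\gamma(z,r)\ \leq\
W_\gamma\bigl(z,\,r+\kappa_\gamma\,\ell(z,r)+K\bigr).
\end{equation}
\end{theorem}

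For comparison, we restate in this notation Theorem~4 of Sason (2013) and the
one-sided form of his Theorem~1. The exponent $E$ in that paper satisfies
$nE(\gamma,z/n)=I_\gamma(z,\gamma n)$.

\begin{theorem}[Sason]\label{thm:sason}
For every $\gamma\in[0,1]$ and $z,r>0$, \
$P_\gamma(z,r)\leq e^{-I_\gamma(z,r)}$.
\end{theorem}

\begin{remark}
Thus $e^{-I}$ in Theorem~\ref{thm:sason} can be replaced by
$\operatorname{erfc}\sqrt I$, provided that $r$ is increased by
$\kappa_\gamma\ell+K$. The lower bounds show that no smaller coefficient of
$\ell$ will do. We do not compute $K$, and the lower bounds are informative only
when $r$ exceeds a constant.
\end{remark}

\begin{remark}
The logarithm disappears only for $\gamma=1$, the case solved by Dzindzalieta
(2006). As $\gamma\to0$ we have $I_\gamma\to I_0$ but
$\kappa_\gamma\to\kappa_0/3$. The two kinds of variance constraint therefore
remain distinguishable even when their exponents agree in the limit.
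\end{remark}

By the reflection principle, a Brownian motion reaches $z$ by time $r$ with
probability $2\tail(z/\sqrt r)$. The next result measures how much a
martingale in $\cM$ can add to this.

\begin{corollary}\label{cor}
Fix $\gamma\in[0,1]$. Uniformly in $z\geq1$ and $r\geq2$, with
$y=z/\sqrt r$,
\begin{equation}\label{eq:central}
P_\gamma(z,r)=2\tail(y)+\kappa_\gamma\,y\varphi(y)\,\frac{\ln r}{r}
+O\Bigl(\frac1r\Bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:sup}
\sup_{z\geq1}\Bigl\{P_0(z,r)-2\tail\bigl(z/\sqrt r\bigr)\Bigr\}
=\frac{3\sqrt3}{4\pi e^2}\,\frac{\ln r}{r}+O\Bigl(\frac1r\Bigr).
\end{equation}
Moreover, if $z/\sqrt r\to\infty$ and $z/r\to0$, then
\begin{equation}\label{eq:moderate}
\frac{P_\gamma(z,r)}{W_\gamma(z,r)}
=1+\bigl(\kappa_\gamma+o(1)\bigr)\frac{z^2}{r^2}\ln\frac rz.
\end{equation}
\end{corollary}

Sason proved the optimality of the exponent $E$ with i.i.d.\ jumps. Classical
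arguments show that no example with independent jumps attains \eqref{eq:sup}.

\begin{proposition}\label{prop}
There is an absolute constant $C$ with the following property. If
$\xi_1,\dots,\xi_n$ are independent and symmetric, $|\xi_k|\leq1$ and
$\sum_k\E\xi_k^2\leq r$, then for every $z>0$
\[
\pr\Bigl(\max_{k\leq n}(\xi_1+\dots+\xi_k)\geq z\Bigr)
\leq2\tail\bigl(z/\sqrt r\bigr)+\frac Cr .
\]
\end{proposition}

\begin{remark}
Theorems~\ref{thm:free} and~\ref{thm:fixed} remain true for the conditionally
symmetric supermartingales in Corollaries~2 and~3 of Sason (2013). Such a
process, started at zero, lies below its martingale part, on which the
hypotheses are imposed, so the suprema do not change.
\end{remark}

\subsection{Construction of Nearly Extremal Conditionally Symmetric Martingales}

Let $x$ be the current distance to the level and $t$ the unspent variance
budget. The $k$th jump changes $x$ to $x-\xi_k$. It decreases $t$ by $v_k$ if
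$\gamma=0$, and by $\gamma$ otherwise.

\begin{example}\label{ex}
If $\gamma=0$, let $b=1$ and $p=t^{-2}$. If $\gamma>0$, let $b=\sqrt\gamma$ and
$p=\gamma$. In a state $(x,t)$ with $x>0$ and $t\geq1$, choose the next jump as
follows.
\begin{itemize}
\item If $x\geq\sqrt{3t}$, it equals $\pm1$ with probability $p/2$ each, and $0$
otherwise.
\item If $x<\sqrt{3t}$, it equals $\pm\min\{b,x\}$ with probability $1/2$ each.
\end{itemize}
The rule is used while $t$ is large and $x/t$ is small. The rest of the path
affects only the constant $K$.
\end{example}

The following heuristic, which the proofs do not use, explains the
coefficient. With $y=x/\sqrt t$, the fourth $x$-derivative of $2\tail(y)$ has
the sign of $y^2-3$. A large kurtosis is therefore profitable outside the
parabola and a small one inside it. For $\gamma=0$, spending $dt$ inside the
parabola is worth an additional variance $(3-y^2)\,dt/(4t)$. Additional variance
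matters on paths that reach the level at the last moment. These resemble a
three-dimensional Bessel bridge, for which $y$ has the limiting density
$2y^2\varphi(y)$. Averaging gives $\kappa_0\,dt/t$, to be integrated from $1$ to
$\min\{r,r^2/z^2\}$.

\section{Proofs}

\subsection{Proof of Theorems~\ref{thm:free} and~\ref{thm:fixed}}

The two theorems are proved together. Fix $\gamma\in[0,1]$ and omit it from the
subscripts. Unless stated otherwise, the positive constants $c,C$ and those
implied by $O(\cdot)$ and $\asymp$ depend only on $\gamma$.

A {\em step} is a symmetric random variable $\xi$ with $|\xi|\leq1$, whose
variance $v$ is at most $\gamma$ if $\gamma>0$. Its {\em duration} is $\tau=v$
if $\gamma=0$, and $\tau=\gamma$ otherwise. Thus $P(x,t)$ is the supremum of the
probability of rising by $x$ within total duration $t$, when each jump is
conditionally a step. Both $P$ and $W$ are non-increasing in $x$ and
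non-decreasing in $t$. Put
\[
\zeta\triangleq\tau-v\geq0,\qquad
\eta\triangleq v-\E\xi^4+3\tau(\tau-\gamma),\qquad
\beta\triangleq\begin{cases}3,&\gamma=0,\\1-\gamma,&\gamma>0.\end{cases}
\]
Since $v^2\leq\E\xi^4\leq v$, we have $\eta\leq v+2v^2$ for $\gamma=0$, and
$\eta\leq v-v^2\leq\gamma-\gamma^2+\zeta$ for $\gamma>0$. Hence
\begin{equation}\label{eq:eta}
0\leq\eta\leq\min\{3\tau,\ \beta\tau+\zeta\}.
\end{equation}
For a function $f(x,t)$, subscripts denote partial derivatives, and
\[
Df\triangleq\E f(x-\xi,t-\tau)-f(x,t),\qquad
\Delta f\triangleq\tfrac12\bigl[f(x+1,t)+f(x-1,t)\bigr]-f(x,t).
\]
A step is {\em lazy} if it takes values in $\{-1,0,1\}$ and $\zeta=0$. For
$\gamma>0$ and $s\in\{0,\gamma,2\gamma,\dots\}$, let $N_s$ be a sum of
$s/\gamma$ independent lazy steps. For $\gamma=0$ and $s\geq0$, let $N_s$ be the
continuous-time simple random walk with jump rate~1, which is a limit in total
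variation of sums of lazy steps of total duration $s$. In both cases
$\E e^{\lambda N_s}=e^{s\psi(\lambda)}$ and $P(x,s)\geq\pr(N_s\geq x)$.

\subsubsection{The range of large deviations}

The upper bound in the first lemma uses the comparison of third truncated
moments, as in Bentkus (2004) and Pinelis (2007).

\begin{lemma}\label{lem:far}
For every $a\in(0,1)$ there is a constant $K_1$ such that, whenever
$t\geq K_1$ and $x\geq at/2$,
\[
P(x,t-K_1)\leq W(x,t)\leq P(x,t+K_1).
\]
\end{lemma}

\begin{IEEEproof}
Here constants may depend on $a$, but not on $K_1\geq3$. Define $\lambda_0>0$ by
$\psi'(\lambda_0)=a/4$. For $\lambda\geq\lambda_0$,
\begin{equation}\label{eq:psi}
\psi\geq c\lambda,\qquad \lambda\psi'\leq e^{C\lambda},\qquad
e^{-C\lambda}\leq\tfrac14(1-\gamma\psi')\leq\psi''\leq e^{C\lambda}.
\end{equation}
Only the last chain for $\gamma>0$ needs comment. If $p_+,p_0,p_-$ are the
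probabilities of a lazy step tilted by $e^{\lambda\xi}$, then
$\gamma\psi''\geq p_+(1-p_+)$, $p_+\geq\gamma/2$, and
$2(1-p_+)\geq1-\gamma\psi'\geq2p_-\geq\gamma e^{-2\lambda}$.

Under the measure $\widetilde\pr$ with density $e^{\lambda N_s-s\psi}$, the
variable $N_s$ has mean $s\psi'$ and variance $\sigma^2=s\psi''$. It is a sum of
independent $\{-1,0,1\}$-valued variables, or a limit of such sums. By the
Berry--Esseen theorem its distribution function is within $C/\sigma$ of the
normal one. So its atoms are at most $C/\sigma$, and for some constant $c_0$
\begin{equation}\label{eq:BE}
\widetilde\pr(0\leq N_s-s\psi'\leq c_0)\geq1/\sigma\qquad
\text{if }\sigma\geq c_0.
\end{equation}

For the first inequality we may assume $\gamma x<t$, since otherwise its
left-hand side is zero. Define $\lambda\geq\lambda_0$ by $\psi'(\lambda)=x/t$,
and choose $s\in[t-K_1+1,\,t-K_1+2]$ for which $N_s$ is defined. Let
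\[
f(w)\triangleq\bigl(1+\lambda(w-x)\bigr)_+^3,\qquad
F(w,s')\triangleq\E f(w+N_{s'})\geq f(w).
\]
As $F_{ww}$ is convex in $w$, the ratio
$[F(w+j,s')+F(w-j,s')-2F(w,s')]/j^2$ is non-decreasing in $j>0$. Hence every step
with $\tau\leq s'$ satisfies
\[
\E F(w+\xi,s'-\tau)\leq F(w,s'-\tau)+\tau\Delta F(w,s'-\tau)\leq F(w,s').
\]
The second inequality is an identity for $\gamma>0$. For $\gamma=0$ it holds
because $F_{s'}=\Delta F$ and $F_{s's'}=\Delta^2F\geq0$. Evaluate $F$ at $X_n$ and
the unspent part of the duration $s$, and replace it by zero once that duration
is exceeded. This gives a non-negative supermartingale, and its maximal
inequality yields
\[
P(x,s)\leq\E f(N_s)
\leq\frac C\sigma\,e^{-\lambda x+s\psi}\sum_{k\in\mathbb Z}e^{-\lambda(k-x)}f(k)
\leq\frac C\sigma\,e^{-I(x,t)-(K_1-2)\psi}.
\]
Also $W\geq c(1+I)^{-1/2}e^{-I}$, $I(x,t)\leq t\lambda\psi'$ and $t\leq K_1s$.
By \eqref{eq:psi},
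\[
P(x,t-K_1)/W(x,t)\leq C\sqrt{K_1}\,e^{C\lambda-c(K_1-2)\lambda},
\]
which is at most 1 when $K_1$ is large.

For the second inequality we may assume $\gamma x\leq t$, since otherwise
$W(x,t)=0$. Choose $s\in[t+K_1-1,\,t+K_1]$ for which $N_s$ is defined, and define
$\lambda\geq\lambda_0$ by $\psi'(\lambda)=x/s$. Then
$\sigma^2\geq(s-\gamma x)/4\geq(K_1-1)/4$, so \eqref{eq:BE} applies for large
$K_1$, and
\[
P(x,t+K_1)\geq\pr(N_s\geq x)\geq\sigma^{-1}e^{-c_0\lambda-\lambda x+s\psi}
\geq\sigma^{-1}e^{-c_0\lambda+(K_1-1)\psi-I(x,t)}.
\]
Here $\sigma^2\leq2te^{C\lambda}$, while $W\leq I^{-1/2}e^{-I}$ and
$I(x,t)\geq ct$. Therefore
$P(x,t+K_1)/W(x,t)\geq c\,e^{c(K_1-1)\lambda-C\lambda}\geq1$ for large $K_1$.
\end{IEEEproof}

\subsubsection{The effect of one step on $W$}

For $t>0$ write
\[
u\triangleq\frac xt,\qquad\eps\triangleq\frac1t,\qquad y\triangleq\frac x{\sqrt t},
\qquad\theta\triangleq u^2+\eps=\eps(1+y^2),\qquad L\triangleq\ln\frac1\theta .
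\]
All expansions below are for $\theta$ smaller than a constant that depends only
on $\gamma$. We have $I=tJ(u)$, where the Legendre transform $J$ of $\psi$ is
even and analytic near zero, with $J(u)=u^2/2+O(u^4)$. Let
$\rho(u)=u+O(u^3)$ be the analytic square root of $2J(u)$. The formula
$W=2\tail(\sqrt t\rho(u))$ extends $W$ to $x\leq0$, and $W-1$ is odd in $x$. With
$G\triangleq\sqrt{2/(\pi t)}\,e^{-I}$,
\begin{equation}\label{eq:omega}
W_x=-G\rho'(u),\qquad
\omega\triangleq W_t=G\bigl(u\rho'-\tfrac12\rho\bigr)=G\,u\,q(u),
\end{equation}
where $q$ is even and analytic, and $q(0)=\frac12$. Thus $\omega\asymp Gu$ for
$x>0$.

Give the monomial $u^i\eps^j$ the weight $i+2j$. Let $\cC_k$ be the set of
functions $G\,\Psi(u,\eps)$, where $\Psi$ is analytic at the origin and contains
only monomials of weights $k,k+2,k+4,\dots$ For instance, $W_x\in\cC_0$ and
$\omega\in\cC_1$. We write $\av f$ for any average of shifts $f(x-s,t-s')$, with
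$|s|\leq1$ and $0\leq s'\leq1$, against a probability measure that is invariant
under $s\mapsto-s$. Three facts will be used.
\begin{itemize}
\item[(a)] Members of $\cC_{2m}$ are $O(G\theta^m)$. Members of $\cC_{2m+1}$ are
$O(\omega\theta^m)$ for $x>0$.
\item[(b)] $\partial_x$ maps $\cC_k$ into $\cC_{k+1}$, and $\partial_t$ maps
$\cC_k$ into $\cC_{k+2}$.
\item[(c)] If $f\in\cC_k$, then $\av f-f\in\cC_{k+2}$, with bounds that are
uniform over the averaging measure. The shifts change $G$ and $\theta$ by
bounded factors.
\end{itemize}
Fact (a) is immediate, and (b) follows from
\begin{align*}
(G\Psi)_x&=G\,(-J'\Psi+\eps\Psi_u),\\
(G\Psi)_t&=G\,\bigl((uJ'-J-\tfrac\eps2)\Psi-\eps u\Psi_u-\eps^2\Psi_\eps\bigr).
\end{align*}
For (c), a shift replaces $(u,\eps)$ by
$(\tilde u,\tilde\eps)=(u-s\eps,\eps)/(1-s'\eps)$. It changes $I$ by
$[(1-s'\eps)J(\tilde u)-J(u)]/\eps$, which is analytic on a fixed complex
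neighborhood of the origin and vanishes at the origin. The shift of $G\Psi$ is
therefore $G\widetilde\Psi$, where $\widetilde\Psi-\Psi$ is analytic, uniformly
bounded, and has only weights larger than $k$. The symmetric average has the
same parity in $x$ as $f$, which removes the weights $k+1,k+3,\dots$

The differentiation formulas also give
\begin{equation}\label{eq:leading}
\begin{aligned}
W_{xx}-2\omega&\in\cC_3,&\qquad \omega_x-\tfrac12G(\eps-u^2)&\in\cC_4,\\
W_{xxxx}-2\omega(u^2-3\eps)&\in\cC_5,&
W_{tt}-\tfrac12\omega(u^2-3\eps)&\in\cC_5 .
\end{aligned}
\end{equation}
In particular $\omega_t=O(\omega\theta)$. Since $\theta^{-1/2}\leq t/2$, this
gives $\omega(x,t+s)=\omega\,(1+O(\theta|s|))$ for $|s|\leq\theta^{-1/2}$, and
therefore
\begin{equation}\label{eq:shift}
W(x,t+s)=W+\omega\,\bigl(s+O(1)\bigr),\qquad x>0,\quad|s|\leq\theta^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:step}
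For $x>0$, small $\theta$, and every step,
\begin{align}
DW&=\omega\Bigl[-\zeta-\frac{\eta\eps}{12}(y^2-3)
+O(\zeta\theta+\eta\theta^2+\tau\eps^2)\Bigr],\label{eq:DW}\\
D\omega&=\omega\cdot O(\zeta\theta+\eta\theta^2+\tau\eps^2\theta),\label{eq:Dw}\\
D\omega_x&=G\theta\cdot O(\zeta\theta+\eta\theta^2+\tau\eps^2\theta).\label{eq:Dwx}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\cL f\triangleq\Delta f-f_t$ if $\gamma=0$. If $\gamma>0$, let
$\gamma\cL f$ be the value of $Df$ for a lazy step. We first show that
\begin{equation}\label{eq:LW}
\cL W\in\eps^2\cC_1 .
\end{equation}
Differences of $W$ are integrals of shifts of $W_x$ and $W_t$. Hence
$\cL W=G\Psi$ with $\Psi$ analytic, and $\Psi$ is odd in $u$. It suffices to
prove that $\Psi(u,\eps)=O(\eps^2)$ as $\eps\to0$ for each fixed small $u>0$;
the constants in this paragraph may depend on $u$. Integration by parts gives
\[
W=\frac G\rho-\frac{G\eps}{\rho^3}
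+6\int_{\sqrt t\rho}^\infty\frac{\varphi(w)}{w^4}\,dw .
\]
The last term, its shifts and its $t$-derivative are $O(G\eps^2)$. For a function
$g$ that is smooth near $u$, Taylor's formula with $\lambda=J'(u)$ gives
\begin{equation}\label{eq:tilt}
\frac{(Gg)(x-s,t-s')}{G(x,t)}=e^{\lambda s-s'\psi(\lambda)}
\left[g+\eps\left(\frac{s'g}2-\frac{g\,(s-s'u)^2}{2\psi''(\lambda)}
-g'(u)(s-s'u)\right)+O(\eps^2)\right].
\end{equation}
If $\gamma>0$, take $s'=\gamma$ and average over a lazy step $s$. The
exponential factor is the density of a law with mean $\gamma u$ and variance
$\gamma\psi''(\lambda)$, so the average is $g+O(\eps^2)$. If $\gamma=0$, then
$\sinh\lambda=u$ and $\cosh\lambda=\psi''$, so both $\Delta(Gg)/G$ and $(Gg)_t/G$
equal $\psi g-\eps(g/2+ug')+O(\eps^2)$. In either case $\cL(Gg)=O(G\eps^2)$. Then
$\cL(G\eps g)=O(G\eps^2)$ as well, because $\eps_t=-\eps^2$. This proves
\eqref{eq:LW}. Differentiating it shows that $\cL\omega\in\eps^2\cC_3$ and
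$\cL\omega_x\in\eps^2\cC_4$.

Next, for smooth $f$ and $|s|\leq1$,
\[
\tfrac12\bigl[f(x+s,t)+f(x-s,t)\bigr]-f(x,t)
=s^2\Delta f-\frac{s^2(1-s^2)}{24}\av{f_{xxxx}}.
\]
Indeed, the coefficient of $-s^2(1-s^2)$ is the divided difference of $f$ at
$x,x\pm s,x\pm1$, to which the Hermite--Genocchi formula applies. Use this at
time $t-\tau$ with $s=\xi$ and take expectations. For $\gamma=0$, also expand
$f(x,t)$ around the time $t-v$. The result is
\[
Df=\begin{cases}
\displaystyle v\,(\cL f)(x,t-v)-\frac{v^2}2\av{f_{tt}}
-\frac{v-\E\xi^4}{24}\av{f_{xxxx}},&\gamma=0,\\[2mm]
\displaystyle\gamma\,\cL f-\frac\zeta2\av{f_{xx}}-\frac\eta{24}\av{f_{xxxx}},
&\gamma>0.
\end{cases}
\]
Taking $f=W,\omega,\omega_x$ and using (a)--(c) and \eqref{eq:leading} proves the
lemma.
\end{IEEEproof}

\subsubsection{The logarithmic correction}

Let $S(y)\triangleq\frac\beta{12}(3-y^2)_+$. Since
$(y^3\varphi)'=(3-y^2)y^2\varphi$,
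\begin{equation}\label{eq:kappa}
\int_0^\infty S(y)\,2y^2\varphi(y)\,dy=\frac{\beta\sqrt3}2\,\varphi(\sqrt3)=\kappa .
\end{equation}
Define $H$ by $H(0)=0$ and
\[
H'(y)=\frac2{y^2\varphi(y)}\int_0^y\bigl(\kappa-S(w)\bigr)w^2\varphi(w)\,dw,
\quad\text{so that}\quad
\tfrac12H''+\Bigl(\frac1y-\frac y2\Bigr)H'=\kappa-S.
\]
Near zero $H$ is even and analytic. By \eqref{eq:kappa}, for $y\geq\sqrt3$,
\[
H'(y)=-2\kappa\left(\frac1y+\frac{\tail(y)}{y^2\varphi(y)}\right).
\]
The $k$th derivative of $\tail(y)/\varphi(y)=\int_0^\infty e^{-yw-w^2/2}dw$ is
$O(y^{-k-1})$. Consequently $H''$ is Lipschitz on $[0,\infty)$, and
\[
H=-\kappa\ln(1+y^2)+O(1),\qquad|H'|\leq\frac{Cy}{1+y^2},\qquad
|H''|\leq\frac C{1+y^2}.
\]
Our test functions are
\[
V^\pm\triangleq W+\omega h^\pm,\qquad
h^\pm\triangleq\kappa\ln t+H(y)\mp t^{-1/4}.
\]
For $h=h^\pm$, $x\geq0$ and $t\geq1$, the bounds on $H$ give
\begin{equation}\label{eq:h}
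h=\kappa L+O(1),\qquad h_x=O(u\eps/\theta),\qquad h_{xx}=O(\eps^2/\theta),
\qquad h_t=O(\eps),
\end{equation}
and $h_{xt}$, $h_{tt}$ and (a.e.) $h_{xxx}$ are $O(\eps^{3/2})$. The equation for
$H$ becomes
\begin{equation}\label{eq:pde}
\tfrac12h^\pm_{xx}+\Bigl(\frac1x-u\Bigr)h^\pm_x-h^\pm_t
=-\eps S(y)\mp\tfrac14\eps^{5/4}.
\end{equation}

\begin{lemma}\label{lem:V}
For $x>0$, small $\theta$, and every step with $|\xi|\leq x$,
\begin{equation}\label{eq:DV}
DV^\pm=\omega\Bigl[-\zeta-\frac{\eta\eps}{12}(y^2-3)-\tau\eps S(y)
\mp\frac\tau4\eps^{5/4}
+O\bigl(\zeta\theta L+\eta\theta^2L+\tau\eps^{3/2}\bigr)\Bigr].
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\hat\omega\triangleq\omega(x-\xi,t-\tau)$. Since $|\xi|\leq x$, we have
$0\leq\hat\omega\leq C\omega$. Taylor's formula for $h$ gives
\begin{equation}\label{eq:product}
D(\omega h)=h\,D\omega+h_x\,\E[-\xi\hat\omega]+\tfrac12h_{xx}\,\E[\xi^2\hat\omega]
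-\tau h_t\,(\omega+D\omega)+O(\omega\tau\eps^{3/2}).
\end{equation}
By (a) and (c), $\E[\xi^2\hat\omega]=v\omega(1+O(\theta))$. By symmetry,
$\E[-\xi\hat\omega]=\E[\xi^2B(|\xi|,\tau)]$, where
\[
B(s,s')\triangleq\frac{\omega(x+s,t-s')-\omega(x-s,t-s')}{2s}
=\frac12\int_{-1}^1\omega_x(x+ws,t-s')\,dw .
\]
The derivatives of $B$ in $s$ and $s'$ are bounded by the suprema of
$|\omega_{xxx}|$ and $|\omega_{xt}|$ over the shifts, so they are $O(G\theta^2)$.
Since $\E[\xi^2(1-|\xi|+\tau-\gamma)]\leq\eta$,
\[
\E[-\xi\hat\omega]=vB(1,\gamma)+O(G\eta\theta^2).
\]
We compare $B(1,\gamma)$ with $\omega\,(1/x-u)=Gq(u)(\eps-u^2)$. Both lie in
$\cC_2$, and their parts of weight two agree by (c) and \eqref{eq:leading}. By
\eqref{eq:tilt}, the value of $B(1,\gamma)/G$ at $\eps=0$ is
\[
-uq(u)\,e^{-\gamma\psi(\lambda)}\sinh\lambda=-uq(u)\psi'(\lambda)=-u^2q(u).
\]
The difference of the two functions thus lies in $\eps\,\cC_2$, and so
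\[
\E[-\xi\hat\omega]=v\omega\Bigl(\frac1x-u\Bigr)
+G\cdot O(\eta\theta^2+v\eps\theta).
\]
Substituting in \eqref{eq:product}, and using \eqref{eq:Dw}, \eqref{eq:h} and
$Gu\asymp\omega$, we obtain
\[
D(\omega h)=\omega\Bigl[v\Bigl(\tfrac12h_{xx}+\bigl(\tfrac1x-u\bigr)h_x\Bigr)
-\tau h_t+O\bigl(\zeta\theta L+\eta\theta^2L+\tau\eps^{3/2}\bigr)\Bigr].
\]
The coefficient of $v$ is $O(\eps)$, so $v$ may be replaced by $\tau$. Now apply
\eqref{eq:pde} and add \eqref{eq:DW}.
\end{IEEEproof}

From \eqref{eq:h} we also get $(\omega h)_x=O(G\theta L)$ and
$(\omega h)_t=O(\omega\theta L)$. In view of \eqref{eq:omega}, for $x\geq0$ and
small $\theta$,
\begin{equation}\label{eq:mono}
V^\pm\text{ is strictly decreasing in }x\text{ and non-decreasing in }t,
\qquad V^\pm(0,t)=1.
\end{equation}
The function $\ell=\ln(1+1/\theta)$ is non-decreasing and 1-Lipschitz in $t>0$,
and $L\leq\ell\leq L+\ln2$ when $\theta\leq1$. In both remaining parts we work in
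\[
\Omega\triangleq\{(x,t):\ t\geq T,\ 0<x\leq at\},
\]
where $a$ is first chosen small and $T$ is then chosen large. This makes
$\theta$ as small as required on $\Omega$ and on all states one step away from
it. The constant $K_1$ is that of Lemma~\ref{lem:far}. From an initial state
$(x,t)$, a martingale generates the states $x_n=x-X_n$ and
$t_n=t-\tau_1-\dots-\tau_n$.

\subsubsection{The upper bounds}

We claim that $DV^+\leq0$ on $\Omega$ for every step with $|\xi|\leq x$.
If $y^2\geq7$, then $\eps(y^2-3)\geq\theta/2$, so the second term of
\eqref{eq:DV} absorbs the error $O(\eta\theta^2L)$. If $y^2<7$, then
$\theta\leq8\eps$ and that error is $O(\tau\eps^{3/2})$. In this case
\eqref{eq:eta} also gives
\[
-\frac{\eta\eps}{12}(y^2-3)-\tau\eps S(y)\leq\frac{\zeta\eps}4 .
\]
In both cases
$DV^+\leq\omega[-\zeta(1-C\theta L)-\tau(\frac14\eps^{5/4}-C\eps^{3/2})]\leq0$,
as claimed.

By \eqref{eq:shift} and \eqref{eq:h}, there is a constant $C_1$ such that, for
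$x>0$ and small $\theta$,
\begin{equation}\label{eq:convplus}
0\leq W(x,t-C_1)\leq V^+(x,t)\leq W(x,t+\kappa L+C_1).
\end{equation}
Let $K_2\triangleq T+K_1+C_1$. Start at $(x,t)\in\Omega$ with $t\geq K_2$, and
call it a success if $x_n\leq0$ and $t_n\geq K_2$ for some $n$. Let $\nu$ be the
first $n$ for which $t_n<K_2$, or $x_n\leq0$, or $x_n>at_n$. For $n\leq\nu$ put
\[
Z_n\triangleq\mathbf 1_{\{t_n\geq K_2\}}\,V^+\bigl(\max\{x_n,0\},t_n\bigr).
\]
Clipping the $n$th jump to $[-x_{n-1},x_{n-1}]$ produces a step of no greater
duration. By \eqref{eq:mono}, the value of $V^+$ after the clipped step is at
least $Z_n$. The claim therefore shows that $Z_{n\wedge\nu}$ is a non-negative
supermartingale.

Success requires $\nu<\infty$, and on this event its conditional probability
given $\mathcal F_\nu$ is at most $Z_\nu$. This is clear if $t_\nu<K_2$ or
$x_\nu\leq0$. Otherwise $x_\nu>at_\nu$. Given $\mathcal F_\nu$, the later jumps
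are still conditionally steps, so by Lemma~\ref{lem:far} and
\eqref{eq:convplus} the conditional probability is at most
\[
P(x_\nu,t_\nu-K_2)\leq W(x_\nu,t_\nu-C_1)\leq Z_\nu .
\]
Optional stopping yields $P(x,t-K_2)\leq V^+(x,t)$.

Given $z,r>0$, take $t=r+K_2$. If $z\leq at$, we obtain
\[
P(z,r)\leq W\bigl(z,\,t+\kappa\ell(z,t)+C_1\bigr)
\leq W\bigl(z,\,r+\kappa\ell(z,r)+(1+\kappa)K_2+C_1\bigr).
\]
If $z>at$, Lemma~\ref{lem:far} gives $P(z,r)\leq W(z,r+K_2)$. This proves the
upper bounds.

\subsubsection{The lower bounds}

In $\Omega$ we use the steps of Example~\ref{ex}, all of which satisfy
$|\xi|\leq x$. To pay for the shortened jumps near the level, define
\[
U\triangleq V^--M\omega_x\quad\text{for }x>0,\qquad U(0,t)\triangleq1,
\]
where $M$ is a constant. The value $U(0,t)$ exceeds the limit $U(0^+,t)$ by
$M\omega_x(0,t)=MG(0,t)/(2t)$. We show that $DU\geq0$ on $\Omega$ for a suitable
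$M$.

Suppose that $x<b$. Then $\theta\leq2\eps$, so \eqref{eq:DV} and \eqref{eq:Dwx}
give $DV^-\geq-C\omega\geq-CG\eps$ and $|D\omega_x|\leq CG\eps^2$. The step
lands at zero with probability $\frac12$, and $G(0,t-\tau)\geq G(x,t)$. Hence
\[
DU\geq G\eps\,\bigl(M/4-C-CM\eps\bigr).
\]
Fix $M$, depending only on $\gamma$, so that this is non-negative for all
small $\eps$.

Suppose that $x\geq b$. Then $\zeta=0$. Also $\theta\leq Cu$, so
$G\theta\leq C\omega$. If $y^2<3$, then $\eta=\beta\tau$, the second and third
terms of \eqref{eq:DV} cancel, and $\theta\leq4\eps$. If $y^2\geq3$, then
$S(y)=0$ and $\eta\leq3\tau\eps^2$. In both cases
\[
DV^-\geq\tau\omega\bigl(\tfrac14\eps^{5/4}-C\eps^{3/2}\bigr),\qquad
|D\omega_x|\leq C\tau\omega\eps^2 .
\]
Thus $DU\geq DV^--MD\omega_x\geq0$ when $T$ is large.

For $x\geq1$ we have $\omega_x=O(G\theta)=O(\omega)$. By \eqref{eq:shift} and
\eqref{eq:h}, there is a constant $C_2$ such that, for $x\geq1$ and small
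$\theta$,
\begin{equation}\label{eq:convminus}
W(x,t+\kappa L-C_2)\leq U(x,t)\leq W(x,t+\kappa L+C_2).
\end{equation}

Start at $(x_0,t_0)\in\Omega$, and let $\nu$ be the exit time from $\Omega$. Each
step either has duration at least $\min\{b^2,t_0^{-2}\}$ or reaches zero with
probability $\frac12$, so $\nu<\infty$ a.s. The process
$U(x_{n\wedge\nu},t_{n\wedge\nu})$ is a bounded submartingale, whence
$\E U(x_\nu,t_\nu)\geq U(x_0,t_0)$. We next find a constant $K_3\geq K_1$,
independent of the initial state, such that every exit state $(x,t)$ with $x>0$
satisfies
\begin{equation}\label{eq:exit}
U(x,t)\leq P(x,t+K_3).
\end{equation}
All exit states have $t\geq T-1$, and there are two cases.
\begin{itemize}
\item Let $x>at$. Put $C_3\triangleq\kappa\ln(a^{-2})+C_2$, and take
$T-1\geq\max\{1/a,C_3,K_1\}$. Then $x\geq1$ and $x\geq a(t+C_3)/2$. By
\eqref{eq:convminus} and Lemma~\ref{lem:far},
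$U(x,t)\leq W(x,t+C_3)\leq P(x,t+C_3+K_1)$.
\item Let $x\leq at$, so that $(x,t)\in[0,aT]\times[T-1,T]$. On this rectangle the
continuous function $V^--M\omega_x$ is less than~1. For $x\leq1$ this follows
from \eqref{eq:mono} and from $\omega_x>0$, see \eqref{eq:leading}. For $x\geq1$
it follows from \eqref{eq:convminus}. The maximum is therefore less than~1. By
recurrence of the lazy random walk, $P(aT,K_3)\to1$ as $K_3\to\infty$, so
\eqref{eq:exit} holds for large $K_3$.
\end{itemize}
There are only countably many exit states. Continue from each of them with a
martingale that nearly attains $P(x_\nu,t_\nu+K_3)$, unless $x_\nu=0$, in which
case the level has been reached and $U=1$. This gives
\[
P(x_0,t_0+K_3)\geq\E U(x_\nu,t_\nu)\geq U(x_0,t_0),\qquad(x_0,t_0)\in\Omega .
\]

Given $z\geq1$ and $r>0$, take $t=r-K_3$. If $(z,t)\in\Omega$, the lower bound
follows from the last display, \eqref{eq:convminus}, and
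$L(z,t)\geq\ell(z,r)-K_3-\ln2$. If $t\geq T$ and $z>at$, it follows from
$P(z,r)\geq W(z,t)$, which holds by Lemma~\ref{lem:far}, and from
$\ell(z,r)\leq\ln(1+a^{-2})+K_3$. Finally, if $t<T$, then
$\ell(z,r)\leq r\leq T+K_3$, and the asserted lower bound is zero once $K$ is
large. Theorems~\ref{thm:free} and~\ref{thm:fixed} are proved.

\subsection{Proof of Corollary~\ref{cor}}

Uniformly in $x>0$ and $t\geq1$,
\[
W(x,t)=2\tail(x/\sqrt t)+O(1/t).
\]
Indeed, let $y=x/\sqrt t$. For $u$ below a small constant,
$\sqrt t\rho(u)=y+O(y^3/t)$ and $\sqrt t\rho(u)\geq y/2$, so the difference is
$O(y^3\varphi(y/2)/t)$. For larger $u$, both terms are $O(e^{-ct})$.

Now let $y=z/\sqrt r$ and $s=\kappa\ell(z,r)\pm K=O(\ln r)$. We may assume that
$r$ is large. Taylor's formula gives, uniformly in $z$,
\[
2\tail\bigl(z/\sqrt{r+s}\bigr)=2\tail(y)+\frac sr\,y\varphi(y)+O(s^2/r^2).
\]
Since $|\ell(z,r)-\ln r|\leq1+\ln(1+y^2)$, Theorems~\ref{thm:free}
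and~\ref{thm:fixed} imply \eqref{eq:central}. The maximum of $y\varphi(y)$ is
$\varphi(1)$, and $\kappa_0\varphi(1)=3\sqrt3/(4\pi e^2)$, which gives
\eqref{eq:sup}.

In the range of \eqref{eq:moderate}, $u=z/r\to0$ and $\theta\sim u^2$. The two
theorems and \eqref{eq:shift} give $P=W+\omega\,(2\kappa\ln(1/u)+O(1))$. It
remains to note that $W\sim G/u$ and $\omega\sim Gu/2$.

\subsection{Proof of Proposition~\ref{prop}}

By adding summands, we may assume that $\sum_kv_k=r$. Let $Y$ be independent of
the summands, with density proportional to $(\sin(w/4)/w)^4$. Its characteristic
function $g$ vanishes outside $[-1,1]$, and $g(s)=1+O(s^2)$. By L\'evy's
inequality, the probability in question is at most
$2\,\pr(\xi_1+\dots+\xi_n+Y\geq z)$.

For $|s|\leq1$, the functions $f_k(s)=\E\cos(s\xi_k)$ satisfy
$\cos1\leq f_k(s)\leq e^{-v_ks^2/3}$ and $\ln f_k(s)=-v_ks^2/2+O(v_ks^4)$. Hence,
for all real $s$,
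\[
\Bigl|g(s)\prod_kf_k(s)-e^{-rs^2/2}\Bigr|\leq C(s^2+rs^4)\,e^{-rs^2/3}.
\]
By Fourier inversion,
\[
\bigl|\pr(\xi_1+\dots+\xi_n+Y\geq z)-\tail(z/\sqrt r)\bigr|
\leq C\int_0^\infty(s+rs^3)\,e^{-rs^2/3}\,ds=O(1/r),
\]
with absolute constants. This proves the proposition.

\section*{References}
{\footnotesize\noindent
Alfers, D., Dinges, H., 1984. A normal approximation for beta and gamma tail
probabilities. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte
Gebiete~65, 399--420.\\
Armstrong, S.N., Zeitouni, O., 2016. Local asymptotics for controlled
martingales. Annals of Applied Probability~26, 1467--1494.\\
Azuma, K., 1967. Weighted sums of certain dependent random variables. Tohoku
Mathematical Journal~19, 357--367.\\
Bentkus, V., 2004. On Hoeffding's inequalities. Annals of Probability~32,
1650--1673.\\
Bolthausen, E., 1982. Exact convergence rates in some martingale central limit
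theorems. Annals of Probability~10, 672--688.\\
Dzindzalieta, D., 2006. An exact bound for tail probabilities for a class of
conditionally symmetric bounded martingales. Lietuvos Matematikos Rinkinys~46
(special issue), 433--438.\\
Fan, X., Grama, I., Liu, Q., 2015. Exponential inequalities for martingales with
applications. Electronic Journal of Probability~20, no.~1, 1--22.\\
Freedman, D., 1975. On tail probabilities for martingales. Annals of
Probability~3, 100--118.\\
Hoeffding, W., 1963. Probability inequalities for sums of bounded random
variables. Journal of the American Statistical Association~58, 13--30.\\
Pinelis, I., 2007. Exact inequalities for sums of asymmetric random variables,
with applications. Probability Theory and Related Fields~139, 605--635.\\
Sason, I., 2013. Tightened exponential bounds for discrete-time conditionally
symmetric martingales with bounded jumps. Statistics and Probability
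Letters~83, 1928--1936; arXiv:1201.0533.\\
Talagrand, M., 1995. The missing factor in Hoeffding's inequalities. Annales de
l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques~31, 689--702.\\
Zubkov, A.M., Serov, A.A., 2013. A complete proof of universal inequalities for
the distribution function of the binomial law. Theory of Probability and its
Applications~57, 539--544; arXiv:1207.3838.
}

\end{document}
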